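# Optimal rates for convex minimisation on Banach spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast spherically convex functions can be minimised, and we find that the rates are better than those of the linear theory. We work on admissible closed spherically convex sets with nonempty interior. Suppose that the Banach space is $q$-uniformly convex and that $l^q$ is finitely representable in it, as holds for infinite-dimensional $L^p$ spaces with $1<p<\infty$ and $q=\max\{p,2\}$. We prove that the least worst-case error after $N$ local evaluations of a $1$-Lipschitz spherically convex function has exact order $(N\log N)^{-1/q}$. On the unit ball of $l^p$, the order is $N^{-1/q}$. For online minimisation in a fixed finite-dimensional $2$-uniformly convex space, we prove that the minimax regret is $N^{1/4}$ up to a logarithmic factor, instead of $N^{1/2}$. We also obtain the rate $(N\log N)^{-1/2}$, with a constant independent of the dimension, on strongly convex sets with nonempty interior in Riemannian manifolds of sectional curvature at least one.

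*Keywords:* Banach sphere, convex minimisation, oracle complexity, regret, spherically convex function

*2020 MSC:* 90C25, 46B20, 90C60, 53C20

## 1. Introduction

Let $f$ be a convex function which can be examined only locally, for instance through its values and subgradients. The complexity problem of convex minimisation asks how close to $\min f$ one can get by examining $f$ at $N$ points. In linear spaces, the answer is classical:

**Theorem 1.1** (Nemirovski–Yudin [15]; see also [3])**.** *Let $1<p<\infty$ and $q=\max\{p,2\}$. For $1$-Lipschitz convex functions on the closed unit ball of $l^p$, the least worst-case error after $N$ local evaluations has order $N^{-1/q}$.*

In online minimisation, the function changes at every step. The corresponding quantity, the minimax regret, has order $N^{1/2}$ even on an interval; see [10].

Kimura and Sudo [12, 13] introduced convex sets and functions on the unit sphere of a Banach space. The following theorem is the basic result on minimisation in that setting:

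**Theorem 1.2** (Kimura–Sudo [13], Sudo [20])**.** *Let $E$ be uniformly smooth and uniformly convex, with duality mapping $J$. Let $X$ be a nonempty admissible closed spherically convex subset of its unit sphere, with $JX$ spherically convex. Suppose that $f$ is proper, lower semicontinuous and spherically convex on $X$ and has a minimiser. Take $x_1\in X$ and $r_n>0$ with $\sum_n r_n=\infty$, and put*
$$x_{n+1}=\operatorname*{Argmin}_{y\in X}\,\bigl(r_nf(y)-\langle y,Jx_n\rangle\bigr).$$
*Then $f(x_{n+1})-\min f\le 1/\sum_{k=1}^n r_k$. If $J$ is sequentially delta-continuous on $X$, then $\{x_n\}$ delta-converges to a minimiser.*

Each step of this iteration is itself a spherical minimisation problem, so the theorem does not measure the cost of minimising $f$. It also parallels the linear theory closely, and leaves open whether the curvature of the sphere makes any difference.

On Riemannian manifolds, subgradient methods have the rate $N^{-1/2}$ when the curvature is nonpositive and bounded below [22], and when it is nonnegative [2]. See also [9] for step-size schedules on round spheres. Negative curvature makes the problem harder [6], and matching lower bounds in hyperbolic spaces were recently obtained in [5, 21]. We know of no published dimension-free rate better than $N^{-1/2}$ in positive curvature.

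Motivated by Theorem 1.2, we solve the complexity problem for a class of Banach spheres which includes all infinite-dimensional $L^p$ spheres with $1<p<\infty$. In (i) and (ii) below, the functions are $1$-Lipschitz and spherically convex, and their domain is admissible, closed and spherically convex with nonempty interior.

(i) If $E$ is $q$-uniformly convex and $l^q$ is finitely representable in $E$, then the optimal error has order $(N\log N)^{-1/q}$, even for randomised algorithms (Theorem 4.2). Our upper bound (Theorem 3.3) has a version for every uniformly convex space and needs no assumption on $J$. It improves by a power of $N$ if the minimiser is not unique.

(ii) If $E$ is finite-dimensional and $q$-uniformly convex, then the minimax regret is at most $N^{(q-1)/(2q)}$ up to a logarithmic factor. The exponent is sharp whenever $q=2$, and also on suitable subsets of finite-dimensional $l^q$ spheres (Theorem 5.2). This gain is specific to the convexity of Kimura and Sudo: it fails for geodesically convex functions.

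(iii) The upper bound $(N\log N)^{-1/2}$ holds, independently of the dimension, for convex functions on strongly convex sets with nonempty interior in manifolds of sectional curvature at least one (Theorem 6.1).

The new ingredients are two self-improving properties of spherical convexity (Theorems 3.1 and 5.1) and a construction of hard spherically convex functions. We combine them with known tools: dual averaging [16], restarts [11], hidden signs with perturbed offsets [3, 15], and exponential weights [4, 8].

## 2. Preliminaries

Let $E$ be a real Banach space with $\dim E\ge2$, unit sphere $S_E$ and possibly set-valued duality mapping $J$. We write $B(z,r)$ for the open ball, and $\hat z=z/\|z\|$ for $z\ne0$. For $x,y\in S_E$ and $\varepsilon\in[0,2]$, put
$$\delta(x,y)=1-\frac{\|x+y\|}2,\qquad \delta_E(\varepsilon)=\inf\{\delta(x,y)\mid x,y\in S_E,\ \|x-y\|\ge\varepsilon\}.$$
Thus $E$ is uniformly convex exactly when $\delta_E>0$ on $]0,2]$. We use the following known facts.

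- The function $\delta_E(\varepsilon)/\varepsilon$ is nondecreasing [14, Section 1.e].
- If $E$ is uniformly convex, then by [19] there are $q\ge2$, $\kappa\in\,]0,1]$ and an equivalent norm $|\cdot|\le\|\cdot\|$ such that
$$\left|\frac{x+y}2\right|^q+\kappa\left\|\frac{x-y}2\right\|^q\le\frac{|x|^q+|y|^q}2\qquad(x,y\in E).\tag{2.1}$$
- We call $E$ $q$-uniformly convex if (2.1) holds with $|\cdot|=\|\cdot\|$. In that case,
$$\delta_E(\varepsilon)\ge\frac\kappa q\left(\frac\varepsilon2\right)^q.\tag{2.2}$$
For $1<p<\infty$, every $L^p$ space is $\max\{p,2\}$-uniformly convex [1].
- If $l^q$ is finitely representable in $E$, then for each $n$ there is a linear map $T\colon l^q_n\to E$ with $\|\xi\|_q/2\le\|T\xi\|\le\|\xi\|_q$. This holds for infinite-dimensional $L^q$ spaces and, with $q=2$, for all infinite-dimensional spaces [7].

For $X\subset S_E$, let $\operatorname{cone}X=\{\lambda x\mid\lambda>0,\ x\in X\}$. We call $X$ spherically convex if this cone is convex. For sets without antipodal points, this is the notion used in [12, 20]. We call $X$ admissible if $\langle x,a\rangle>0$ for all $x,y\in X$ and $a\in Jy$. A *spherical body* is an admissible closed spherically convex set with nonempty interior in $S_E$. An example is $\{\hat z\mid\|z-e\|\le R\}$, where $e\in S_E$ and $0<R<1/3$.

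Let $X$ be spherically convex. We extend each $f\colon X\to\,]-\infty,\infty]$ to $\operatorname{cone}X$ by $f(z)=f(\hat z)$. The spherical convexity of $f$ in the sense of [13, 20] then reads
$$f(z+w)\le\frac{\|z\|f(z)+\|w\|f(w)}{\|z\|+\|w\|}\qquad(z,w\in\operatorname{cone}X).\tag{2.3}$$

**Lemma 2.1.** *Let $H$ be convex on the closed unit ball, with $H(\lambda x)\ge H(x)$ for $x\in X$ and $\lambda\in\,]0,1]$. Then the restriction of $H$ to $X$ is spherically convex.*

*Proof.* For $x,y\in X$ and $z=tx+(1-t)y$ with $t\in[0,1]$, we have $H(\hat z)\le H(z)\le tH(x)+(1-t)H(y)$. □

**Lemma 2.2.** *Let $f\colon X\to\mathbb R$ be spherically convex, $y_1,\dots,y_k\in X$ and $\lambda_1,\dots,\lambda_k>0$. If $x\in X$ is a positive multiple of $\sum_i\lambda_iy_i$, then $\sum_i\lambda_i(f(y_i)-f(x))\ge0$.*

*Proof.* We may assume $f(x)=0$. For $\varepsilon>0$, put $z_i=x+\varepsilon\lambda_iy_i$. By (2.3),
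$$f(z_i)\le\frac{\varepsilon\lambda_if(y_i)}{1+\varepsilon\lambda_i}.$$
The sum of the $z_i$ is a positive multiple of $x$. Applying (2.3) to its partial sums gives $0\le\sum_iw_i(\varepsilon)f(z_i)$ with positive weights $w_i(\varepsilon)$. As $\varepsilon\to0$, we have $\|z_j\|\to1$ and $\|z_1+\dots+z_j\|\to j$, so every weight tends to $1/k$. Divide by $\varepsilon$ and pass to the limit. □

We call $g\in S_{E^*}$ a *normal* of $f$ at $x\in X$ if $\langle x,g\rangle\ge0$, and $\langle y,g\rangle\le0$ for all $y\in X$ with $f(y)<f(x)$. Normals play the role of normalised subgradients. For real-valued spherically convex $f$, they depend only on the germ of $f$ at $x$, because $f(y)<f(x)$ implies $f(x+\varepsilon y)<f(x)$ for all $\varepsilon>0$.

An *$N$-step algorithm* chooses $x_1,\dots,x_N\in X$, where $x_n$ is a function of a random seed and of the germs of $f$ at $x_1,\dots,x_{n-1}$. We define
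$$\mathcal E_N(X)=\inf_{\text{algorithms}}\ \sup_f\ \mathbb E\Bigl[\min_{n\le N}f(x_n)-\min f\Bigr],$$
where $f$ ranges over the $1$-Lipschitz spherically convex functions on $X$ having a minimiser. An algorithm which returns an unexamined point is covered by allowing one more step.

## 3. A proximal algorithm and its rate

In this section, $E$ is uniformly convex, and $q$, $\kappa$, $|\cdot|$ are as in (2.1). Put
$$\omega(t)=\tfrac14\delta_E(t/2).$$
Then $0\le\omega\le1/4$, and $\omega(t)/t$ is nondecreasing.

Let $X$ be closed and spherically convex, and let $f$ be a proper spherically convex function on $X$ whose set $\operatorname{Min}f$ of minimisers is nonempty. We say that $Y\subset X$ *contains a ball* with centre $p\in S_E$ and radius $\varrho$ if $B(p,\varrho)\subset\operatorname{cone}Y$. Fix $M>0$ and put
$$X_t=\{x\in X\mid f(x)\le\min f+tM\}.$$
We assume that $X_1$ contains a ball with centre $e$ and radius $R\in\,]0,1[$. No Lipschitz condition is needed here.

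In a linear space, one could only deduce that $X_s$ contains a ball of radius $Rs$. On a sphere, a long sublevel set forces more.

**Theorem 3.1.** *Let $0<s\le t\le1$ and $x,y\in X_t$. Then $X_s$ contains a ball of radius*
$$\frac{Rs}{24}\,t^{-\omega(\|x-y\|)}.$$

*Proof.* We may assume $\min f=0$ and $M=1$. Put $\theta=\omega(\|x-y\|)$.

We first describe one step of a construction. Suppose that $B(z,R)\subset\operatorname{cone}X_\alpha$ and $w\in X_\beta$, where $\beta\le\alpha$. Put
$$z'=z+(\|z\|+R)w.$$
If $\|v\|<R$, then $\|z+v\|\le\|z\|+R$, so (2.3) gives $f(z'+v)\le(\alpha+\beta)/2$. Hence
$$B(z',R)\subset\operatorname{cone}X_{(\alpha+\beta)/2}.$$
Moreover, $\|z'\|\le\|z\|\,\|\hat z+w\|+R$. Therefore, whenever $\mu\ge\max\{3/2,\|\hat z+w\|\}$,
$$\|z'\|+2R\le\mu(\|z\|+2R).$$

Start from $z=e$ and $\alpha=1$, and perform $k=\lceil\log_2(1/t)\rceil$ steps with $\beta=t$. In each step, let $w$ be the one of $x,y$ which is farther from $\hat z$. Then $\|\hat z-w\|\ge\|x-y\|/2$, so we may take $\mu=2(1-\theta)$. The level reached is $t+2^{-k}(1-t)\le2t$.

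Next, perform $j=\lceil\log_2(2t/s)\rceil$ steps with $w\in\operatorname{Min}f$, $\beta=0$ and $\mu=2$. The final point $z$ satisfies $B(z,R)\subset\operatorname{cone}X_s$. Since $2^{k+j}\le8/s$ and $k\ge\log(1/t)$,
$$\|z\|\le3\cdot2^{k+j}(1-\theta)^k\le\frac{24}s\,t^\theta.$$
Dividing the ball by $\|z\|$ completes the proof. □

In particular, $f$ has a normal at every $x\in X$. This is trivial at a minimiser. Otherwise, the convex set $\operatorname{cone}\{y\in X\mid f(y)<f(x)\}$ has interior points and can be separated from $x$.

We now define a *run* of length $N$ from $x_1\in X$ with scale $\sigma>0$. Put $h=\sigma N^{-1/q}$, $z_1=x_1$ and $K=\operatorname{cone}X\cup\{0\}$. For $n\le N$, take a normal $g_n$ at $x_n$ and let
$$z_{n+1}=\operatorname*{Argmin}_{z\in K}\left(\kappa h^{q-1}\sum_{k=1}^n\langle z,g_k\rangle+|z-x_1|^q\right),\qquad x_{n+1}=\hat z_{n+1}.$$
If $z_{n+1}=0$, put $x_{n+1}=x_1$. The minimiser exists and is unique by reflexivity and (2.1), since $K$ is closed and convex. The *result* of the run is a point $u$ among $x_1,\dots,x_N$ with the least value of $f$.

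**Lemma 3.2.** *If $\{y\in X\mid f(y)<f(u)\}$ contains a ball with centre $p$ and radius $\varrho$, then*
$$\varrho\le\frac{2\sigma}{\kappa N^{1/q}}\left(1+\frac{\|p-x_1\|^q}{\sigma^q}\right).$$

*Proof.* Put
$$\Phi_n(z)=\kappa h^{q-1}\sum_{k=1}^n\langle z-z_k,g_k\rangle+|z-x_1|^q,\qquad m_n=\min_K\Phi_n=\Phi_n(z_{n+1}),$$
so that $m_0=0$. Applying (2.1) at the midpoint of $z\in K$ and $z_n$ gives
$$\Phi_{n-1}(z)\ge m_{n-1}+2\kappa\|(z-z_n)/2\|^q.$$
With $\tau=\|z_{n+1}-z_n\|/2$, it follows that
$$m_n\ge m_{n-1}+2\kappa(\tau^q-h^{q-1}\tau)\ge m_{n-1}-2\kappa h^q.$$
By the definition of a normal, $\langle p,g_k\rangle\le-\varrho$ and $\langle z_k,g_k\rangle\ge0$ for $k\le N$. Hence
$$-2\kappa Nh^q\le\Phi_N(p)\le-\kappa Nh^{q-1}\varrho+\|p-x_1\|^q.$$
Since $Nh^q=\sigma^q$ and $\kappa\le1$, the assertion follows. □

Thus a short sublevel set makes a restart effective, while a long one makes the target large. Two runs take advantage of whichever case occurs.

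**Theorem 3.3.** *Under the assumptions of this section, let $D\in[R,2]$ satisfy $\operatorname{diam}X\le D$. Let $N\ge2$, and choose $\sigma\in\,]0,D]$ such that $\sigma=D$ or $\omega(\sigma)\log N\ge1$. Let $u_1$ be the result of a run of length $N$ from a point of $X_1$ with scale $D$. Let $u_2$ be the result of a run of length $N$ from $u_1$ with scale $\sigma$. Then*
$$f(u_2)-\min f\le C\left(\frac DR\right)^{1/4}\frac MR\,\frac{\sigma}{N^{(1+\beta)/q}},\qquad\beta=\frac12\,\omega\!\left(\frac{\operatorname{diam}\operatorname{Min}f}2\right),$$
*where $C$ depends only on $q$ and $\kappa$.*

*Proof.* Put $\Delta_i=(f(u_i)-\min f)/M$, so that $\Delta_2\le\Delta_1\le1$. We may assume $\Delta_2>0$.

For $0<s<\Delta_1$, Theorem 3.1 with $t=1$ and Lemma 3.2 give $Rs/24\le4D/(\kappa N^{1/q})$. Consequently,
$$\Delta_1\le t:=\min\{1,\alpha N^{-1/q}\},\qquad\alpha=\frac{96D}{\kappa R}\ge1.$$

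Choose $x,y\in X_t$ such that $L=\|x-y\|\ge(\operatorname{diam}X_t)/2$. For $0<s<\Delta_2$, Theorem 3.1 provides a ball in $X_s$ of radius $Rst^{-\omega(L)}/24$. Its centre and $u_1$ both belong to $X_t$, so their distance is at most $2L$. Apply Lemma 3.2 to the second run and let $s\to\Delta_2$. Since $\omega\le1/4$, we obtain
$$\frac{R\Delta_2}{24}\le\frac{2\sigma\alpha^{1/4}}{\kappa N^{1/q}}\left(1+\left(\frac{2L}\sigma\right)^q\right)N^{-\omega(L)/q}.$$

Put $\xi=L/\sigma$. If $\xi>1$, then $\sigma<D$, and hence $\omega(L)\log N\ge\xi\omega(\sigma)\log N\ge\xi$. In all cases, therefore,
$$(1+(2\xi)^q)N^{-\omega(L)/(2q)}\le\max\Bigl\{1+2^q,\ \sup_{r\ge1}(1+(2r)^q)\exp(-r/(2q))\Bigr\}.$$
The remaining factor $N^{-\omega(L)/(2q)}$ is at most $N^{-\beta/q}$, because $\operatorname{Min}f\subset X_t$. □

Since $\omega$ is positive away from zero, $\sigma$ can be chosen to tend to zero as $N\to\infty$. The error is thus $o(N^{-1/q})$ in every uniformly convex space satisfying (2.1). If $E$ is $q$-uniformly convex, then (2.2) permits
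$$\sigma=\min\left\{D,\ 4\left(\frac{4q}{\kappa\log N}\right)^{1/q}\right\}.\tag{3.1}$$

## 4. Optimality of the rate

In this section, we show that the logarithmic gain cannot be improved. A maximum of linear functionals need not be spherically convex, so the classical hard functions must be modified.

**Lemma 4.1.** *Let $X\subset S_E$ be spherically convex, and let $a\in S_{E^*}$ be positive on $X$. Let $m=4N$ and $\gamma,\nu\in\,]0,1/4]$, and let $\phi_1,\dots,\phi_m\in E^*$ have norm at most $1/4$. Suppose that for every $\varepsilon\in\{-1,1\}^m$ there is $y_\varepsilon\in X$ with*
$$\langle y_\varepsilon,a\rangle\ge1-\nu,\qquad\varepsilon_i\langle y_\varepsilon,\phi_i\rangle\ge\gamma\quad(i\le m).$$
*Then $\mathcal E_N(X)\ge\gamma^{1+2\nu}/256$.*

*Proof.* Let $Q$ be a finite subset of $[\gamma/2,\gamma]$, whose size will be fixed later. For $\varepsilon\in\{-1,1\}^m$ and $\tau\in Q^m$, define on $E$
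$$\ell_i=\tau_ia-\varepsilon_i\phi_i,\qquad u=\max\{0,\ell_1,\dots,\ell_m\},$$
$$F(z)=\max_{0\le s\le1}\bigl(s^\nu u(z)-s(\langle z,a\rangle-1+\nu)\bigr),\qquad H(z)=\max\left\{\frac{F(z)}6,\ \frac34-\langle z,a\rangle\right\}.$$
Since $\|\ell_i\|\le1/2$, the function $H$ is convex, nonnegative and $1$-Lipschitz. Moreover, $u(y_\varepsilon)=0$ and $H(y_\varepsilon)=0$.

*We first show that $f=H|_X$ is spherically convex.* Let $x\in X$, $\lambda\in\,]0,1]$ and $\alpha=\langle x,a\rangle\in\,]0,1]$. By Lemma 2.1, it suffices to prove $H(\lambda x)\ge H(x)$. This is clear if $H(x)=3/4-\alpha$. Otherwise, $F(x)\le3/2$ implies $\alpha>1/2\ge u(x)$.

Let $s$ attain the maximum defining $F(x)$. We claim that $s^\nu u(x)\le s\alpha$. This is clear for $s\in\{0,1\}$. For $0<s<1$, differentiation gives
$$\nu s^\nu u(x)=s(\alpha-1+\nu)\le\nu s\alpha.$$
It follows that
$$F(\lambda x)\ge\lambda(s^\nu u(x)-s\alpha)+s(1-\nu)\ge F(x),$$
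as required.

*We next show that, for $x\in X$,*
$$u(x)\ge\frac\gamma2\langle x,a\rangle\quad\Longrightarrow\quad f(x)\ge\frac{\gamma^{1+2\nu}}{64}.\tag{4.1}$$
If $\langle x,a\rangle\le1/2$, then $f(x)\ge1/4$. Otherwise $u(x)\ge\gamma/4$, and the choice $s=(\gamma/4)^{1/(1-\nu)}$ gives
$$F(x)\ge(1-\nu)s\ge\frac34\left(\frac\gamma4\right)^{1+2\nu}\ge\frac3{32}\gamma^{1+2\nu}.$$

*We now exclude ties.* Fix a deterministic algorithm. Call $i$ active at $x$ if $\ell_i(x)=\max_j\ell_j(x)$. The germ of $f$ at $x$ is determined by $x$ and the triples $(i,\varepsilon_i,\tau_i)$ with $i$ active. Put
$$U_i(x)=\tau_i\langle x,a\rangle+|\langle x,\phi_i\rangle|\ge\ell_i(x).$$
Call $\tau$ degenerate if, for some $\varepsilon$ and $n\le N$, we have $U_i(x_n)=U_j(x_n)$ for two indices $i\ne j$ which are inactive at each of $x_1,\dots,x_{n-1}$.

To count such $\tau$, fix $\varepsilon,n,i,j$ and the active sets at the first $n-1$ points. By induction, $x_1,\dots,x_n$ are then determined by the coordinates of $\tau$ other than $\tau_i$. Since $\langle x_n,a\rangle>0$, the equality determines $\tau_i$. Hence at most $2^{m(N+1)}Nm^2|Q|^{m-1}$ vectors are degenerate. Choose $Q$, independently of the algorithm, so that this number is at most $|Q|^m/2$.

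*We finally estimate the error.* Fix a nondegenerate $\tau$, and let $\varepsilon$ be uniformly distributed, with all signs initially covered. In round $n$, uncover the remaining signs in decreasing order of $U_i(x_n)$. End the round when none remains, or upon a *success*, namely an index with $\ell_i(x_n)=U_i(x_n)$.

By induction, an index which is still covered has never been active. Indeed, after a success at $i$, nondegeneracy gives
$$\ell_j(x_n)\le U_j(x_n)<U_i(x_n)=\ell_i(x_n)$$
for each covered $j$. Thus $x_{n+1}$ is determined by the uncovered signs. Each newly uncovered sign is therefore conditionally uniform, and it gives a success with probability at least $1/2$.

The expected number of signs uncovered in $N$ rounds is consequently at most $2N$. With probability at least $1/2$, fewer than $m=4N$ signs are uncovered. In that event every round ends in a success, and (4.1) applies to all of $x_1,\dots,x_N$.

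The average error over $(\varepsilon,\tau)$ is thus at least $\gamma^{1+2\nu}/256$. Averaging over the seed gives the same bound for randomised algorithms. □

Combining this lemma with Theorem 3.3, we obtain the exact rate:

**Theorem 4.2.** *Let $E$ be a $q$-uniformly convex Banach space in which $l^q$ is finitely representable, and let $X\subset S_E$ be a spherical body. Then there are $c,C>0$ such that*
$$\frac c{(N\log N)^{1/q}}\le\mathcal E_N(X)\le\frac C{(N\log N)^{1/q}}\qquad(N\ge4).$$
*The upper bound is attained by a deterministic algorithm using only values and normals. In particular, this holds with $q=\max\{p,2\}$ in every infinite-dimensional $L^p$ space with $1<p<\infty$, and with $q=2$ in every infinite-dimensional $2$-uniformly convex space.*

*Proof.* Take $e\in X$ and $R\in\,]0,1[$ with $B(e,R)\subset\operatorname{cone}X$. The upper bound follows from Theorem 3.3 and (3.1), with $M=D=2$ and runs of length $\lfloor N/2\rfloor$.

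For the lower bound, we locate a sufficiently flat part of $X$. Put
$$m=4N,\qquad\sigma=\frac R{16(\log N)^{1/q}},\qquad\Lambda=\left(\frac2R\right)^{q-1},\qquad\nu=\Lambda(2\sigma)^q\le\frac1{32\log N}.$$
Take $n\ge2m\sigma^{-q}$ and $T\colon l^q_n\to E$ as in Section 2. Let $\xi$ maximise $\|e+T\xi\|-\Lambda\|\xi\|_q^q$, and put $b=e+T\xi$. Comparison with the zero vector gives $\|b\|\ge1$ and $\|\xi\|_q\le R/2$.

The restriction of $\xi$ to its $2m$ coordinates of least absolute value has norm at most $\sigma$. If $w$ is supported on these coordinates and $\|w\|_q\le\sigma$, maximality gives
$$\|b+Tw\|\le\|b\|+\Lambda(\|\xi+w\|_q^q-\|\xi\|_q^q)\le\|b\|+\nu.\tag{4.2}$$

Take $a\in J\hat b$, which is positive on $X$ by admissibility. Divide the $2m$ coordinates into pairs. On the $i$th pair, choose a unit vector $w_i$ with $\langle Tw_i,a\rangle=0$. By the Hahn–Banach theorem, there are functionals $\psi_i$ of norm at most $2$ biorthogonal to the vectors $Tw_i$. Put
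$$\phi_i=\frac{\psi_i-\langle\hat b,\psi_i\rangle a}{16},\qquad z_\varepsilon=b+\sigma m^{-1/q}\sum_{i=1}^m\varepsilon_iTw_i.$$
Then $\|\phi_i\|\le1/4$, $\langle b,\phi_i\rangle=0$ and $z_\varepsilon\in B(e,R)$. By (4.2) and $\|z_\varepsilon\|\le2$, the points $y_\varepsilon=\hat z_\varepsilon\in X$ satisfy
$$\langle y_\varepsilon,a\rangle=\frac{\|b\|}{\|z_\varepsilon\|}\ge1-\nu,\qquad\varepsilon_i\langle y_\varepsilon,\phi_i\rangle\ge\gamma:=\frac{\sigma}{32m^{1/q}}.$$
Since $\nu\log(1/\gamma)$ is bounded independently of $N$, Lemma 4.1 gives the result. □

**Example 4.3.** The gain is not preserved by renorming. Equip $\mathbb R\times l^2$ with the norm $\max\{|t|,\|v\|\}$. On the spherical body $\{(1,v)\mid\|v\|\le1/2\}$, spherical convexity is ordinary convexity. By Theorem 1.1, the optimal rate there is $N^{-1/2}$.

## 5. Online minimisation

In this section, we choose $x_n\in X$ knowing $f_1,\dots,f_{n-1}$, and $f_n$ is then revealed. The minimax regret is
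$$\mathcal R_N(X)=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_N}\mathbb E\left[\sum_{n=1}^Nf_n(x_n)-\inf_{x\in X}\sum_{n=1}^Nf_n(x)\right],$$
where strategies may be randomised and each $f_n$ is $1$-Lipschitz and spherically convex. We first prove a strengthened Jensen inequality, whose barycentre does not depend on the function.

**Theorem 5.1.** *Let $X$ be a spherically convex subset of any Banach sphere. Let $y_1,\dots,y_k\in X$ and $\mu_1,\dots,\mu_k>0$. Then there is $x\in X$ such that every spherically convex $f\colon X\to\mathbb R$ satisfies*
$$\sum_{i=1}^k\mu_i\bigl(f(y_i)-f(x)\bigr)\ge\frac12\sum_{i=1}^k\mu_i\,\delta(y_i,x)\,|f(y_i)-f(x)|.$$

*Proof.* For a probability vector $\pi$, let $x(\pi)$ be the normalisation of $\sum_i\pi_iy_i$. Map $\pi$ to the probability vector proportional to
$$\left(\frac{\mu_i}{1-\delta(y_i,x(\pi))/2}\right)_{i\le k}.$$
This map is continuous. By Brouwer's theorem, there is $x\in X$ which is a positive multiple of $\sum_i\lambda_iy_i$, where $\delta_i=\delta(y_i,x)$ and $\lambda_i=\mu_i/(1-\delta_i/2)$.

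Given $f$, put $\Delta_i=f(y_i)-f(x)$. For each $i$ with $\Delta_i>0$, replace $y_i$ in this sum by $y_i+x$. The sum remains a positive multiple of $x$. Moreover, $y_i+x=2(1-\delta_i)y_i'$, where $y_i'\in X$ and $f(y_i')-f(x)\le\Delta_i/2$. Lemma 2.2 yields
$$0\le\sum_{\Delta_i\le0}\lambda_i\Delta_i+\sum_{\Delta_i>0}\lambda_i(1-\delta_i)\Delta_i=\sum_i\mu_i\Delta_i-\frac12\sum_i\lambda_i\delta_i|\Delta_i|.$$
Since $\lambda_i\ge\mu_i$, the proof is complete. □

**Theorem 5.2.** *Let $E$ be $q$-uniformly convex with $2\le m=\dim E<\infty$, and let $X\subset S_E$ be a spherical body.*

(i) *There is $C$, depending only on $q$ and $\kappa$, such that*
$$\mathcal R_N(X)\le C\,(m\log3N)^{(q+1)/(2q)}N^{(q-1)/(2q)}.$$

(ii) *Suppose that there are an interior point $b$ of $X$ and $v\ne0$ with $\|b+sv\|\le1+O(|s|^q)$ as $s\to0$. Then there is $c>0$ such that $\mathcal R_N(X)\ge cN^{(q-1)/(2q)}$ for all $N$.*

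*The assumption in* (ii) *always holds if $q=2$. It also holds in $l^q_m$ if some interior point of $X$ has a zero coordinate.*

*Proof.* We first prove (i). Put $A=m\log3N$. Since $\mathcal R_N(X)\le2N$, we may assume $A\le N$. Take a $1/N$-net $y_1,\dots,y_k$ of $X$ with $k\le(3N)^m$, and let $\eta\in\,]0,1/2]$. In round $n$, let $\mu$ be the probability vector proportional to
$$\Bigl(\exp\bigl(-\eta\textstyle\sum_{j<n}f_j(y_i)\bigr)\Bigr)_{i\le k},$$
and let $x_n$ be the point given by Theorem 5.1.

Put $\Delta_i=f_n(y_i)-f_n(x_n)$, so that $|\Delta_i|\le\|y_i-x_n\|\le2$. Theorem 5.1 and (2.2) give
$$\sum_i\mu_i\Delta_i\ge\beta\sum_i\mu_i|\Delta_i|^{q+1},\qquad\beta=\frac\kappa{q2^{q+1}}.$$
Since $\exp(-r)\le1-r+r^2$ for $|r|\le1$,
$$\frac1\eta\log\sum_i\mu_i\exp(-\eta\Delta_i)\le\sum_i\mu_i\bigl(\eta\Delta_i^2-\beta|\Delta_i|^{q+1}\bigr)\le\eta\left(\frac\eta\beta\right)^{2/(q-1)}.$$
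The sum of the left-hand sides over $n$ telescopes to
$$\sum_nf_n(x_n)+\frac1\eta\log\left(\frac1k\sum_i\exp\Bigl(-\eta\sum_nf_n(y_i)\Bigr)\right).$$
Passing from the net to $X$ costs at most $1$. Hence the regret is at most
$$1+\frac A\eta+\beta^{-2/(q-1)}N\eta^{(q+1)/(q-1)}.$$
Taking $\eta=\frac12(A/N)^{(q-1)/(2q)}$ proves (i).

We next prove (ii). Take $a\in Jb$. The assumption implies $\langle v,a\rangle=0$, so there is $\phi\in E^*$ with $\langle b,\phi\rangle=0$ and $\langle v,\phi\rangle=1$. For $x\in X$, we have $1-\langle x,a\rangle\ge2\delta(x,b)$. By (2.2), there is $C_1$ such that
$$|\langle x,\phi\rangle|\le\|\phi\|\,\|x-b\|\le C_1(1-\langle x,a\rangle)^{1/q}.$$
By compactness and admissibility, $a_0=\min_{x\in X}\langle x,a\rangle$ is positive. The functions
$$H_\pm(z)=\pm\langle z,\phi\rangle+\frac{C_1}{a_0}(1-\langle z,a\rangle)^{1+1/q}$$
are convex and Lipschitz on the unit ball. For $x\in X$, the preceding estimate shows that the left derivative of $\lambda\mapsto H_\pm(\lambda x)$ at $1$ is nonpositive. By convexity and Lemma 2.1, both functions are spherically convex on $X$.

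Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, and present $H_{\varepsilon_n}$ in round $n$. Every strategy has $\mathbb EH_{\varepsilon_n}(x_n)\ge0$. Put $S=\sum_n\varepsilon_n$. For small $s>0$, the normalisation $y$ of $b-s\operatorname{sgn}(S)v$ belongs to $X$ and satisfies $1-\langle y,a\rangle=O(s^q)$. Therefore
$$\sum_nH_{\varepsilon_n}(y)\le-\frac{s|S|}2+C_2Ns^{q+1},$$
with $C_2$ independent of $s$ and $N$. By Hölder's inequality, $\mathbb E|S|\ge\sqrt{N/3}$. Taking $s=s_0N^{-1/(2q)}$ with a small fixed $s_0$ gives expected regret at least a positive multiple of $N^{(q-1)/(2q)}$. Dividing $H_\pm$ by a common Lipschitz constant proves (ii).

Finally, let $q=2$. Take an interior point $e$ of $X$ and $w\notin\mathbb Re$. The convex function $t\mapsto\|e+tw\|$ has a second-order expansion almost everywhere. Hence there are an interior point $b\notin\mathbb Rw$ and $\alpha\in\mathbb R$ with $\|b+sw\|=1+\alpha s+O(s^2)$. The vector $v=w-\alpha b$ then has the required property. In $l^q_m$, take for $v$ the unit vector of the zero coordinate. □

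For geodesically convex functions, part (i) fails already on an arc of the Euclidean circle, because the arc is intrinsically isometric to an interval.

## 6. Positively curved manifolds

In this section, we show that the argument of Section 3 needs only a positive lower curvature bound. Let $\mathcal M$ be a complete connected Riemannian manifold of dimension at least two, with distance $d$ and sectional curvature at least one. We call a closed set $X\subset\mathcal M$ *strongly convex* if no point of $X$ is a cut point of another, and $X$ contains the minimal geodesic between any two of its points. Then $\operatorname{diam}X\le\pi$. Balls are now open metric balls.

We use two known facts.

- Along a unit-speed geodesic, a normal Jacobi field $Y$ with $Y(0)=0$ has $\|Y(r)\|/\sin r$ nonincreasing before the first conjugate point. This is the Hessian comparison theorem; see [17].
- For $x\in X$, there is a nonexpansive map $G_x\colon T_x\mathcal M\to X$ with $G_x(\log_xy)=y$ for all $y\in X$. Indeed, $X$ is an Alexandrov space of nonnegative curvature. Its gradient exponential map has these properties on its tangent cone [18, Section 3], and we compose it with the metric projection onto that closed convex cone.

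Let $f\colon X\to\mathbb R$ be convex along minimal geodesics. We assume that it has a subgradient at each $x\in X$, that is, a vector $v$ with $f(y)\ge f(x)+\langle v,\log_xy\rangle$ for all $y\in X$. This holds if $f$ is convex on a neighbourhood of $X$.

A run of length $N$ with scale $\sigma$ now means
$$x_{n+1}=G_{x_n}(-hg_n),\qquad h=\sigma/\sqrt N,$$
where $g_n$ is a normalised subgradient at $x_n$. If the subgradient is zero, any unit vector may be used. This is the usual Riemannian subgradient step whenever $-hg_n\in\log_{x_n}X$.

**Theorem 6.1.** *Let $\mathcal M$, $X$ and $f$ be as above. Suppose that $f$ has a minimiser and that $f\le\min f+M$ on a ball $B(e,R)\subset X$, where $M>0$. Let $D\in[R,\pi]$ satisfy $\operatorname{diam}X\le D$, and let $N\ge2$. Perform a run of length $N$ from $e$ with scale $D$. From its result, perform a second run of length $N$ with scale $\min\{D,(512/\log N)^{1/2}\}$. Then the final result $u$ satisfies*
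$$f(u)-\min f\le C\left(\frac DR\right)^{1/4}\frac MR\,\frac{\min\{D,(\log N)^{-1/2}\}}{\sqrt N},$$
*where $C$ is an absolute constant.*

*Proof.* We prove the analogues of Theorem 3.1 and Lemma 3.2 with $q=2$, $\kappa=1$ and $\omega(t)=t^2/512$. The proof of Theorem 3.3 then applies with $d$ in place of the norm distance.

We begin with an observation. Let $\Psi$ be an injective smooth map from $B(z,\varrho)$ into a complete manifold of the same dimension, stretching every tangent vector by a factor of at least $\mu>0$. Then
$$\Psi(B(z,\varrho))\supset B(\Psi(z),\mu\varrho).\tag{6.1}$$
Indeed, let $\varrho'<\varrho$. A geodesic from $\Psi(z)$ can first leave $\Psi(B(z,\varrho'))$ only at the image of a point at distance $\varrho'$ from $z$. Its length up to that time is at least $\mu\varrho'$.

By the Jacobi field comparison, $\log_x$ does not shorten tangent vectors. Thus, if $B(p,\varrho)\subset\{y\in X\mid f(y)<f(x_n)\}$, then (6.1) gives $\langle g_n,\log_{x_n}p\rangle\le-\varrho$. Hence
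$$d(x_{n+1},p)^2\le\|\log_{x_n}p+hg_n\|^2\le d(x_n,p)^2-2h\varrho+h^2.$$
Summing over $n\le N$ proves the analogue of Lemma 3.2.

We turn to Theorem 3.1. Define $X_t$ as before, take $x,y\in X_t$, and put $L=d(x,y)$ and $\theta=L^2/512<1/8$. Suppose that $B(z,\varrho)\subset X_\alpha$ and $w\in X_\beta$, where $\beta\le\alpha$. In polar coordinates about $w$, consider maps
$$\Psi(\exp_w(r\xi))=\exp_w(\varphi(r)\xi),\qquad\|\xi\|=1,$$
with $\varphi$ strictly increasing and $0\le\varphi(r)\le r/2$. Such a map is injective on $B(z,\varrho)$, and convexity shows that it sends this ball into $X_{(\alpha+\beta)/2}$. By the Gauss lemma and the Jacobi field comparison, it stretches tangent vectors by at least
$$\min\{\varphi'(r),\ \sin\varphi(r)/\sin r\}.$$

The choice $\varphi(r)=r/2$ always gives a ball of radius $\varrho/2$ by (6.1). We call this a plain step.

If $r_0=d(w,z)\ge L/2$ and $\varrho\le L/4$, choose instead
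$$\varphi(r)=\frac r2-\frac\theta2(r_0+\varrho-r).$$
On $B(z,\varrho)$, we have $r>L/4\ge\varrho$, and hence $(1-2\theta)r/2\le\varphi(r)\le r/2$. Now $\varphi'=(1+\theta)/2$. The concavity of sine and the inequality $1/\cos(r/2)\ge1+r^2/8$ give
$$\frac{\sin\varphi(r)}{\sin r}\ge\frac{1-2\theta}{2\cos(r/2)}\ge\frac{(1-2\theta)(1+4\theta)}2\ge\frac{1+\theta}2.$$
This improved step gives a ball of radius $(1+\theta)\varrho/2$.

Starting from $B(e,R)$, perform $k+j$ steps with the same $k$, $j$ and choices of $w$ as in Theorem 3.1. Among the first $k$, use the improved step whenever $\varrho\le L/4$, and use plain steps everywhere else.

Let $k_0$ be the number of plain steps among the first $k$. The radii decrease, so these steps come first. If $L>0$ and $k_0\ge1$, then $k_0\le2^{k_0-1}\le4\pi/L$. In every case, therefore, $(1+\theta)^{k_0}\le2$. Since $1+\theta\ge2^\theta$, the final ball in $X_s$ has radius at least
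$$R\,2^{-k-j}(1+\theta)^{k-k_0}\ge\frac{Rs}{16}\,2^{\theta k}\ge\frac{Rs}{24}\,t^{-\theta}.$$
This is the required analogue of Theorem 3.1. □

## 7. Conclusion

In this paper, we showed that convex minimisation on uniformly convex Banach spheres has better rates than its linear counterpart. On spherical bodies in $q$-uniformly convex spaces in which $l^q$ is finitely representable, the optimal error has exact order $(N\log N)^{-1/q}$. The upper bound rests on the fact that a long sublevel set must also be thick, and this fact persists on positively curved manifolds. In finite dimensions, a strengthened Jensen inequality reduces the regret by a power of $N$.

Our results concern function values, and we make no claim about the convergence of the iterates. We have not determined the exact logarithmic factor or the dependence on the dimension in Theorem 5.2. Nor have we decided whether Theorem 3.3 is sharp outside the setting of Theorem 4.2.
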